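\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\price}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\title{Menu-DPFL: The Privacy Price of Choosing a Fine-tuning Strategy\\ in Differentially Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially Private Federated Learning (DPFL) can fine-tune a pre-trained model in many ways. The best way depends on the private data, and each trial consumes privacy budget. We determine how much budget is needed to compete with every strategy on a given menu, each at its own accuracy. For convex losses, wide layers and concentrated differential privacy, the answer is given up to a universal constant by a convex program with one variable per layer. We propose Menu-DPFL, which attains this value in a single training run, and prove a matching lower bound for all interactive protocols with two or more clients. The clipping rule decides the outcome. With one global clipping norm, a whole menu costs no more than its most demanding strategy. With per-layer clipping, the costs can add up, even for the nested strategies between head-tuning and full-tuning. Trial and error is then optimal up to a constant, although a single data holder would pay for only a constant number of runs.
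\end{abstract}

\section{Introduction}

In Differentially Private Federated Learning (DPFL), clients perturb their messages so that the server learns little about any one record. Pre-training reduces the damage done by this noise \cite{de}, but it leaves a decision to be made. Head-tuning (HT) suffers little noise and has little capacity, while full-tuning (FT) has more of both. Between them lie unified-tuning (UT), which runs HT and then FT \cite{ke}, and the tuning of selected layers \cite{sha}. Jin et al.\ \cite{jin} observe that trying these strategies in turn multiplies the privacy budget. Their Pretrain-DPFL framework instead runs a short pilot and chooses between HT and FT by comparing two convergence upper bounds. Such a comparison does not certify the choice, and it leaves the underlying question open: \emph{how much privacy budget does it take to do as well as the best fine-tuning strategy?}

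Earlier work answers neighboring questions. A trusted curator can select among private runs at a small overhead \cite{liu,papernot}. Without a trusted server, optimal rates are known for one Euclidean constraint set \cite{lowy}. Selection among scalar scores is hard in the local and aggregation models \cite{ullman,duchi,asi}, and even two parties can be much weaker than one \cite{mcgregor,chen}. Layer-wise noise allocation is studied in \cite{he,xiao}, and optimally shaped Gaussian noise is nearly optimal for unbiased mean estimation \cite{nikolov}. The lower bounds in these works concern a single accuracy target. Choosing a strategy involves several at once, since HT must be matched to a much finer accuracy than FT. Closest in this respect is \cite{cai}, on adaptation to smoothness in federated density estimation with one-shot and sequential protocols. Training protocols can revisit clients, test cheaply which layers matter, and spend the remaining budget there. We know of no earlier characterization of the simultaneous guarantees that they can achieve.

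We give such a characterization for convex losses. Suppose that $N\ge2$ clients hold $m$ records each and that layer $j$ has $d_j$ parameters. Let $X$ be the set of squared layer-wise gradient norms allowed by the clipping rule. Strategy $k$ permits the updates in a set $\Theta_k$ and must be matched to within $\alpha_k$. Under Assumptions~\ref{asm:wide} and~\ref{asm:tol} below, the least sufficient budget is $\Theta(\price/(Nm^2))$, where
\begin{equation}\label{eq:price}
\price=\min_{\lambda>0}\Big\{\max_{x\in X}\sum_{j}\frac{d_jx_j}{\lambda_j^2}\ :\ \sum_j\lambda_j\|u_j\|\le\alpha_k\ \text{ for all $k$ and all }u\in\Theta_k\Big\}.
\end{equation}

We make three contributions. \emph{First}, we propose Menu-DPFL, which attains \eqref{eq:price} without ever selecting a strategy. \emph{Second}, and mainly, we prove that no protocol does better, however many rounds it uses. The proof hides the identity of the useful strategy in secret shares, and a share cannot be read without learning much of the gradient of its layer. \emph{Third}, we evaluate \eqref{eq:price}. Choice is free under global clipping. Under per-layer clipping, $K$ nested strategies can cost $\Omega(K)$ runs with two clients and $O(1)$ runs with one.

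\section{Preliminaries}

Norms are Euclidean and logarithms are natural. The letters $c,C,C_0,C_1,C_2$ denote positive universal constants.

\subsection{Differential Privacy}

In a \emph{protocol}, the server and the clients exchange messages for any finite number of rounds. A message may depend on all earlier messages and on the data and coins of its sender. The server has no data and sees every message. The transcript $\tau$ includes the output $\hat\theta$.

\begin{definition}
\textbf{Zero-Concentrated Differential Privacy (zCDP) \cite{bun}:} A protocol is $\rho$-zCDP if, whenever one record of one client is replaced, the two laws of $\tau$ have R\'enyi divergence of order $a$ at most $a\rho$, for every $a>1$.
\end{definition}

We use the following facts from \cite{bun}. Budgets add under adaptive composition. Adding $\mathcal N(0,\Sigma)$ noise to a statistic costs the supremum of $\frac12\Delta^\top\Sigma^{-1}\Delta$ over the changes $\Delta$ that one record can cause. Replacing $n$ records changes the law of $\tau$ by at most $n^2\rho$ in KL divergence. Finally, $\epsilon$-DP implies $\epsilon^2/2$-zCDP, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. Our lower bound therefore covers both the Laplace and the Gaussian mechanism.

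We also use the rectangle property of protocols. Given datasets $\mathcal D_1,\dots,\mathcal D_N$, the density of $\tau$ with respect to its law on a fixed reference input has the form
\begin{equation}\label{eq:rect}
\prod_{i=1}^N \mathcal L_i(\tau,\mathcal D_i).
\end{equation}
In particular, independent datasets remain independent given $\tau$.

\subsection{DPFL with a Menu of Fine-tuning Strategies}

Let $\theta=(\theta_1,\dots,\theta_J)$, with $\theta_j\in\R^{d_j}$, be the displacement of the $J$ layers from the pre-trained model. We identify a record with its loss function. The global loss $F$ is the average of all $Nm$ records, and the clients' data may be arbitrarily heterogeneous.

\begin{definition}
\textbf{Clipping Rule:} A clipping rule is a compact convex set $X\subset\R_+^J$, closed under decreasing coordinates, with $G_j^2:=\max_{x\in X}x_j>0$. A record is admissible if it is a finite convex function and each of its subgradients $g$ satisfies $(\|g_1\|^2,\dots,\|g_J\|^2)\in X$.
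\end{definition}

\emph{Global clipping} is $X=\{x\ge0:\sum_jx_j\le G^2\}$, which is the gradient bound used for the Gaussian mechanism in \cite{jin}. \emph{Per-layer clipping} is $X=\prod_j[0,G_j^2]$. One may also give each strategy its own bound on the layers it tunes.

\begin{definition}
\textbf{Fine-tuning Strategy:} A strategy is a compact set $\Theta$ of updates, containing a nonzero update, such that $u\in\Theta$ and $\|u'_j\|\le\|u_j\|$ for all $j$ imply $u'\in\Theta$.
\end{definition}

Thus HT is a ball in the head, FT is a ball in the whole space, and selective tuning is a ball in a subset of the layers. UT corresponds to a large radius for the head and a smaller one for the feature extractor.

\begin{definition}
\textbf{Menu:} A menu consists of strategies $\Theta_1,\dots,\Theta_K$, which together move every layer, and tolerances $\alpha_1,\dots,\alpha_K>0$. Let $F_k^*=\min_{\Theta_k}F$. A protocol serves the menu if, for all admissible datasets,
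\begin{equation}\label{eq:serve}
\E F(\hat\theta)\le\min_k\,(F_k^*+\alpha_k).
\end{equation}
The output $\hat\theta$ need not belong to any $\Theta_k$.
\end{definition}

We call $\price$ in \eqref{eq:price} the \emph{price} of the menu. The minimum is attained, because the feasible set is bounded and the objective diverges as any $\lambda_j\to0$. We write $\price_k$ for the price of strategy $k$ alone, computed on the layers that it moves.

\section{Menu-DPFL Framework}

\subsection{Menu-DPFL}

Algorithm~\ref{alg} first solves \eqref{eq:price}, which involves no private data. The solution $\lambda_j$ sets both the noise level of layer $j$ and a threshold for moving it. Let $\bar R_j$ be the largest value of $\|u_j\|$ on the menu, and put
\[
R^2=\sum_j\bar R_j^2,\qquad G^2=\max_{x\in X}\sum_jx_j,\qquad \eta=\frac{R\sqrt T}{G}.
\]
Define
\begin{equation}\label{eq:psi}
\Psi(y)=\max_{\|\theta_j\|\le\bar R_j\ \forall j}\Big\{\ip{y}{\theta}-\frac12\sum_j\lambda_j\|\theta_j\|-\frac{\|\theta\|^2}{2\eta}\Big\}.
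\end{equation}
This is the conjugate of a $1/\eta$-strongly convex function, so it is $\eta$-smooth. Layer $j$ of $\nabla\Psi(y)$ has direction $y_j$ and length $\min\{\bar R_j,\eta(\|y_j\|-\lambda_j/2)_+\}$.

\begin{algorithm}[ht]
\caption{Menu-DPFL}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Step 1:} Find a minimizer $\lambda$ of \eqref{eq:price}.
\STATE \textbf{Step 2:} Let $\Sigma$ be diagonal, with entries $\lambda_j^2/(16d_j)$ on layer $j$. Set $y^0=0$.
\STATE \textbf{Step 3: Training}
\FOR{$t=0,\dots,T-1$}
\STATE The server broadcasts $\theta^t=\E_\zeta\nabla\Psi(y^t+\zeta)$, where $\zeta\sim\mathcal N(0,(1-t/T)\Sigma)$.
\STATE Each client returns its average subgradient at $\theta^t$ plus $\mathcal N(0,NT\Sigma)$ noise.
\STATE The server averages the replies into $\tilde g^t$ and sets $y^{t+1}=y^t-\tilde g^t/T$.
\ENDFOR
\STATE Output $\hat\theta=\frac1T\sum_{t<T}\theta^t$.
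\end{algorithmic}
\end{algorithm}

A layer stays almost frozen until its accumulated gradient stands out from the noise. The method is thus a form of UT in which the data set the switching time of each layer. By rotational symmetry, the expectation over $\zeta$ is a two-dimensional integral per layer. The update combines known ideas: regularized dual averaging \cite{rda}, averaging a potential over future randomness \cite{relax}, and topping up privacy noise to a fixed law \cite{agarwal}.

\subsection{Theoretical Analysis}

\begin{assumption}\label{asm:wide}
Wide layers: $d_{\min}\ge C_0\big(J\log(2J)+\log(Nm\,\alpha_{\max}/\alpha_{\min})\big)$ for a sufficiently large $C_0$.
\end{assumption}

\begin{assumption}\label{asm:tol}
Nontrivial tolerances: $\price\le Nm^2$, and for each layer $j$ there are $k$ and $u\in\Theta_k$ with $\alpha_k\le G_j\|u_j\|/(100\sqrt J)$.
\end{assumption}

Assumption~\ref{asm:tol} is used only for the lower bound. Its first part restricts attention to budgets $\rho=O(1)$. Its second part excludes layers whose largest possible effect on the loss is too small to matter.

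\begin{lemma}\label{lem:oracle}
Oracle Inequality: For every $u$ with $\|u_j\|\le\bar R_j$ for all $j$, Algorithm~\ref{alg} satisfies
\[
\E F(\hat\theta)\le F(u)+\frac12\sum_j\lambda_j\|u_j\|+\frac14\sum_j\lambda_j\bar R_je^{-d_j/2}+\frac{RG}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
Write $\tilde g^t=g^t+w^t$, where $g^t\in\partial F(\theta^t)$, $\|g^t\|\le G$, and $w^t\sim\mathcal N(0,T\Sigma)$ is independent of the past. Let $\Psi_t(y)=\E\Psi(y+\zeta)$ with $\zeta\sim\mathcal N(0,(1-t/T)\Sigma)$. Then $\Psi_t$ is $\eta$-smooth and $\theta^t=\nabla\Psi_t(y^t)$. Since $w^t/T$ has covariance $\Sigma/T$,
\[
\E_{w^t}\Psi_{t+1}(y^{t+1})=\Psi_t(y^t-g^t/T)\le\Psi_t(y^t)-\frac{\ip{g^t}{\theta^t}}{T}+\frac{\eta G^2}{2T^2}.
\]
Sum over $t$, and bound $\Psi_T(y^T)=\Psi(y^T)$ from below by taking $\theta=u$ in \eqref{eq:psi}. As the noise is centered,
\[
\frac1T\sum_t\E\ip{g^t}{\theta^t-u}\le\Psi_0(0)+\frac12\sum_j\lambda_j\|u_j\|+\frac{R^2}{2\eta}+\frac{\eta G^2}{2T}.
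\]
By convexity the left side is at least $\E F(\hat\theta)-F(u)$. The last two terms sum to $RG/\sqrt T$. For a standard Gaussian $Z\in\R^d$, concentration gives $\E(\|Z\|-2\sqrt d)_+\le\int_{\sqrt d}^\infty e^{-s^2/2}ds\le e^{-d/2}$. Hence, with $\zeta\sim\mathcal N(0,\Sigma)$,
\[
\Psi_0(0)\le\sum_j\bar R_j\,\E(\|\zeta_j\|-\lambda_j/2)_+\le\frac14\sum_j\lambda_j\bar R_je^{-d_j/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm:wide} hold, and let $T\ge16R^2G^2/\alpha_{\min}^2$. Then Menu-DPFL serves the menu and is $\rho$-zCDP with $\rho=32\,\price/(Nm^2)$.
\end{theorem}

\begin{proof}
Replacing a record changes layer $j$ of a client's average subgradient by a vector of squared norm at most $2(x_j+x'_j)/m^2$, for some $x,x'\in X$. Each round therefore costs at most $32\price/(NTm^2)$.

Apply Lemma~\ref{lem:oracle} to a minimizer $u$ of $F$ on $\Theta_k$. Feasibility of $\lambda$ gives $\sum_j\lambda_j\|u_j\|\le\alpha_k$ and $\lambda_j\bar R_j\le\alpha_{\max}$. The three error terms are thus at most $\alpha_k/2$, $\alpha_{\min}/4$ and $\alpha_{\min}/4$.
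\end{proof}

Our main result, proved in Section~\ref{sec:lower}, is the converse.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, and let Assumptions~\ref{asm:wide} and~\ref{asm:tol} hold. Every $\rho$-zCDP protocol that serves the menu has
\[
\rho\ge c\,\frac{\price}{Nm^2}.
\]
\end{theorem}

In this regime, any guarantee of the form \eqref{eq:serve} that some protocol achieves is also achieved by one run of Menu-DPFL with a constant times the budget. Pilots, early elimination of strategies and adaptive noise allocation can save only a constant factor in the worst case.

\subsection{The Price of Common Menus}

\begin{proposition}\label{prop:menus}
The price has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Always $\max_k\price_k\le\price\le\min\{K,J\}\max_k\price_k$.
\item Under global clipping, $\price=\max_k\price_k$, and isotropic noise attains it.
\item Under per-layer clipping, strategies that move disjoint sets of layers have $\price=\sum_k\price_k$.
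\item Under per-layer clipping, let $\Theta_k$ be the ball of radius $R_k$ in layers $1,\dots,k$, for $k=1,\dots,J$. If $a_k=\alpha_k^2/R_k^2$ satisfies $a_{k+1}\ge2a_k$, then
\[
\sum_k\frac{d_kG_k^2R_k^2}{\alpha_k^2}\le\price\le2\sum_k\frac{d_kG_k^2R_k^2}{\alpha_k^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Dropping constraints and layers can only lower the price. Conversely, let $\lambda^{(k)}$ be optimal for strategy $k$, with value $\infty$ on the layers it does not move. The coordinatewise minimum of these vectors is feasible. Its entries come from at most $\min\{K,J\}$ strategies, and those from strategy $k$ contribute at most $\price_k$.

(b) The objective is $G^2\max_jd_j/\lambda_j^2$, so we may take $\lambda_j=t\sqrt{d_j}$. The largest feasible $t$ is the minimum of the largest values feasible for the individual strategies.

(c) The program separates over the strategies.

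(d) The constraints are $\sum_{j\le k}\lambda_j^2\le a_k$. They force $\lambda_j^2\le a_j$ and allow $\lambda_j^2=a_j/2$.
\end{proof}

The additive cost in (c) and (d) is caused by federation. A single data holder can avoid it by standard noisy selection.

\begin{proposition}\label{prop:one}
Let $N=1$, let Assumption~\ref{asm:wide} hold, and let $d_{\min}\ge32K\log(2K\alpha_{\max}/\alpha_{\min})$. Then the menu can be served with $\rho=514\max_k\price_k/m^2$.
\end{proposition}

\begin{proof}
Let $b_k$ be the maximum of $\sum_j\sqrt{x_j}\|u_j\|$ over $x\in X$ and $u\in\Theta_k$. Then $F_k^*-F(0)$ has sensitivity at most $2b_k/m$. Since $x_j\le\price_k(\lambda^{(k)}_j)^2/d_{\min}$ on the layers that strategy $k$ moves, we have $b_k^2\le\price_k\alpha_k^2/d_{\min}$. Releasing each of these $K$ values with noise $\zeta_k\sim\mathcal N(0,K\alpha_k^2/d_{\min})$ thus costs at most $2\max_k\price_k/m^2$ in total.

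Let $\hat k$ minimize $F_k^*+\zeta_k+\alpha_k/2$. Train strategy $\hat k$ to tolerance $\alpha_{\hat k}/4$, which costs at most $512\max_k\price_k/m^2$ by Theorem~\ref{thm:upper}. For each $k$,
\[
F^*_{\hat k}+\alpha_{\hat k}/4\le F_k^*+\zeta_k+\alpha_k/2+\sum_l(-\zeta_l-\alpha_l/4)_+ .
\]
The last sum has expectation at most $K\alpha_{\max}e^{-d_{\min}/(32K)}\le\alpha_{\min}/2$.
\end{proof}

These results give three insights.

(1) \emph{Under global clipping there is no need to choose.} The clients send the usual noisy FT gradients. The server uses them to compete with HT, FT, UT and all subsets of layers at once.

(2) \emph{Under per-layer clipping, trial and error can be optimal.} In Proposition~\ref{prop:menus}(d), the first strategy is HT and the last is FT. Take $d_j=2^jd$, $G_j=R_j=1$ and $\alpha_j^2=d_j/B$. Then
\[
\price_k=\Big(\sum_{j\le k}\sqrt{d_j}\Big)^2\Big/\alpha_k^2\le12B,\qquad\text{whereas}\qquad JB\le\price\le2JB.
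\]
With $d=CJ^2$, $B=10^4Jd_J$ and $m=\lceil\sqrt{JB}\rceil$, Theorem~\ref{thm:lower} applies for $N=2$ and Proposition~\ref{prop:one} applies for $N=1$. Two clients need the budget of $\Omega(J)$ runs, while one client needs that of $O(1)$ runs. In particular, for large $J$, a two-client scheme that serves this menu by selecting a strategy and then running it once must spend $\Omega(J)$ runs' worth of budget on the selection.

(3) \emph{The cost comes from meeting several tolerances at once.} In the same example, fix any single accuracy and keep the strategies whose tolerance is at most that accuracy. Their union is just the largest of them, whose price is at most $12B$. The factor $J$ is therefore invisible to minimax bounds for a fixed constraint set.

\section{Proof of the Lower Bound}\label{sec:lower}

We use two groups of clients. Group A pushes each layer $j$ in a hidden direction $v_j$. Group B holds a long list of candidate directions for each layer, with a random label on every candidate. Its loss cancels the push unless the labels of the true directions lie on a low-degree polynomial. With uniform labels, the protocol must divide its budget among the strategies and so neglects one. We then plant a polynomial for that strategy. As in Shamir's secret sharing \cite{shamir}, the few labels that the protocol reads are still uniform, so it goes on neglecting it.

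Throughout, suppose that a $\rho$-zCDP protocol serves the menu with $\rho<c\,\price/(Nm^2)\le1$. Put $\kappa=10^{-2}$ and $\gamma=10^{-3}$.

\subsection{Hard Instances}

\begin{lemma}\label{lem:dual}
Dual Certificate: There are $x\in X$, $\lambda>0$, $P'\in[\price/2,\price]$, at most $J$ boxes $\{u:\|u_j\|\le R_{kj}\ \forall j\}$, and a probability vector $(\mu_k)$ with the following properties. Box $k$ lies in a strategy of the menu, whose tolerance we now call $\alpha_k$. With $\omega_{kj}=R_{kj}\lambda_j/\alpha_k$,
\begin{equation}\label{eq:dual}
\sum_j\omega_{kj}=1,\qquad \frac{d_jx_j}{\lambda_j^2}=P'\sum_k\mu_k\omega_{kj},\qquad p_j:=\frac{30\lambda_j}{\sqrt{x_j}}<\frac12 .
\end{equation}
\end{lemma}

\begin{proof}
By the minimax theorem, some $x^*\in X$ has $\sum_jd_jx_j^*/\lambda_j^2\ge\price$ for every feasible $\lambda$. Let $x_j=x_j^*/2+G_j^2/(2J)$, so that $x\in X$. Let $\lambda$ minimize $\sum_jd_jx_j/\lambda_j^2$ over the feasible set, and call the minimum $P'$. Then $P'\in[\price/2,\price]$. Assumption~\ref{asm:tol} gives $\lambda_j\le G_j/(100\sqrt J)$, so $p_j\le0.3\sqrt2<1/2$.

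Let $\mathcal Z$ be the convex hull of the vectors $(\|u_j\|/\alpha_k)_j$, over all strategies $k$ and $u\in\Theta_k$. It is compact and contains $0$, and the feasible set is the strictly positive part of its polar $\mathcal Z^\circ$. Put $z_j=d_jx_j/(P'\lambda_j^3)$. First-order optimality gives $\ip{z}{\lambda'}\le\ip{z}{\lambda}=1$ for all $\lambda'\in\mathcal Z^\circ$. Hence $z\in\mathcal Z$ by the bipolar theorem. All generating vectors in a convex combination equal to $z$ must lie on the hyperplane $\ip{\cdot}{\lambda}=1$, so $J$ of them suffice by Carath\'eodory's theorem. Writing them as $(R_{kj}/\alpha_k)_j$, with weights $\mu_k$, gives \eqref{eq:dual}.
\end{proof}

The protocol also serves the menu formed by these boxes. From now on $k$ indexes the boxes and $F_k^*$ is the minimum over box $k$. Fix a prime $q\in[2^{10}J/\gamma,\,2^{11}J/\gamma]$. For each $k$, fix disjoint sets $I_{k1},\dots,I_{kJ}\subset\mathbb F_q$ with $|I_{kj}|=\lfloor10J\omega_{kj}\rfloor$. Their total size is between $9J$ and $10J$. Let $\Pi_j$ be the uniform law on $[-1,1]^{d_j}$, and put
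\[
L_j=e^{\kappa^2d_j/16},\qquad M_j=\lceil L_j^4\rceil,\qquad s_j=30\lambda_j/\sqrt{d_j}.
\]

\emph{The base law $\PP$.} Draw the following variables independently, for all $j$ and $k$:
\begin{itemize}[itemsep=0pt]
\item vectors $h_{j,0},h_{j,1},\dots,h_{j,M_j}$ from $\Pi_j$;
\item uniform labels $\ell^k_{j,n}\in\mathbb F_q^{I_{kj}}$, for $1\le n\le M_j$;
\item a pointer $\iota_j$, equal to $0$ with probability $\gamma$ and otherwise uniform on $\{1,\dots,M_j\}$.
\end{itemize}
Set $v_j=h_{j,\iota_j}$. Write $H=(h_{j,n})_{j,\,n\ge1}$ for the candidate lists, which omit $h_{j,0}$. Groups A and B have $\lfloor N/2\rfloor$ clients each. A remaining client holds zero losses.

\emph{Group A.} Each record is a linear function
\[
\theta\mapsto-\sum_j\sqrt{x_j/d_j}\,\ip{p_jv_j+U_j}{\theta_j}
\]
with its own noise vector $U$. Independently for each client and each coordinate, the $m$ noise values of that client's records have joint density proportional to
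\begin{equation}\label{eq:noise}
\sech(t_1+\dots+t_m)\prod_{r=1}^m\cos^2(\pi t_r)\qquad\text{on }[-\tfrac12,\tfrac12]^m .
\end{equation}
The entries of $p_jv_j+U_j$ lie in $[-1,1]$, so these records are admissible. Their average is $\theta\mapsto-\sum_js_j\ip{\tilde v_j}{\theta_j}$, where $\tilde v_j=v_j+\xi_j$ and $p_j\xi_j$ is the average noise.

The first factor in \eqref{eq:noise} keeps $\xi$ small. Indeed, the density of $\sum_rt_r$ is proportional to $\sech$ times an even log-concave function, and the latter is nonincreasing on $\R_+$. So this sum is centered, and its second moment is at most that of the normalized $\sech$ density, which is $\pi^2/4<3$. Therefore
\begin{equation}\label{eq:xi}
\sum_j\E\|\xi_j\|^2\le\frac{9}{Nm^2}\sum_j\frac{d_j}{p_j^2}=\frac{P'}{100Nm^2}\le1 .
\end{equation}

\emph{Group B.} For $n\ge1$, let $\mathcal C_{j,n}$ be the ball of radius $\kappa\sqrt{d_j}$ around $h_{j,n}$. Let
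\[
\mathcal C_{j,0}=\{z:\ \|z\|\le2\sqrt{d_j},\ \ \ip{z}{h_{j,n}}\le2\kappa d_j\ \text{for all }n\ge1\}.
\]
This set contains the ball of radius $2\kappa\sqrt{d_j}$ around $0$.

A tuple $\mathbf n\in\prod_j\{0,\dots,M_j\}$ selects the labels $\ell^k_{j,n_j}$ with $n_j\ne0$. For each $k$, they form a partial function from $\mathbb F_q$ to $\mathbb F_q$. We say that $\mathbf n$ \emph{triggers} $k$ if this function agrees with some polynomial of degree less than $J$ at $2J$ or more points. Let $\Lambda(\mathbf n)$ be the maximum of $30\alpha_k$ over the triggered $k$, or $0$ if there is none. Every record of group B is
\[
f_B(\theta)=\max_{\mathbf n}\Big\{\sum_js_j\max_{z\in\mathcal C_{j,n_j}}\ip{z}{\theta_j}-\Lambda(\mathbf n)\Big\}.
\]
This function depends only on $(H,\ell)$. It is convex, and layer $j$ of any subgradient has norm at most $2s_j\sqrt{d_j}=2p_j\sqrt{x_j}\le\sqrt{x_j}$. So it is admissible. With $\nu=\lfloor N/2\rfloor/N\ge1/3$, the global loss is
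\begin{equation}\label{eq:F}
F(\theta)=\nu\max_{\mathbf n}\Big\{\sum_js_j\max_{z\in\mathcal C_{j,n_j}}\ip{z-\tilde v_j}{\theta_j}-\Lambda(\mathbf n)\Big\}.
\end{equation}

\emph{The planted law $\PP^k$.} Draw the variables as under $\PP$, together with a uniform polynomial of degree less than $J$. For each $j$ with $\iota_j\ne0$, overwrite $\ell^k_{j,\iota_j}$ with the values of this polynomial on $I_{kj}$. Then form the datasets as above. Both $\PP$ and $\PP^k$ include the run of the protocol.

\subsection{What the Transcript Reveals}

Integrating \eqref{eq:rect} over the noise of group A, we see that given $(v,\iota,H,\ell)$ the transcript has density
\begin{equation}\label{eq:AB}
A_\tau(v)\,B_\tau(H,\ell),\qquad A_\tau=\prod_{i\in\mathrm A}A^i_\tau .
\end{equation}
For almost every $\tau$, each $A^i_\tau$ is positive and continuously differentiable. To see this, note that $\mathcal L_i(\tau,\cdot)$ is positive almost everywhere by zCDP and integrable by Fubini's theorem, and that it is convolved with a compactly supported $C^1$ density.

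For group B a crude bound is enough. Put $Q=N^2m^2$. By group privacy, the transcript laws of any two inputs are within KL divergence $Q$. By convexity of KL divergence, any variables $Y,O$ drawn before the protocol starts satisfy
\begin{equation}\label{eq:Q}
I(Y;\tau\mid O)\le Q .
\end{equation}
For group A we need a sharp bound. We adapt the fingerprinting and score attack arguments \cite{buv,score} to the dependent records \eqref{eq:noise}.

\begin{lemma}\label{lem:fisher}
Information Budget: Let $\Phi_j=\E\|\nabla_{v_j}\log A_\tau(v)\|^2$ under $\PP$. Then $\sum_j\Phi_j/p_j^2\le C_1Nm^2\rho$.
\end{lemma}

\begin{proof}
Condition on $(v,H,\ell)$. Let $S_{ir}$ be minus the gradient of the log-density of client $i$'s noise with respect to the noise vector of its record $r$. Differentiating under the integral gives
\[
V_i(\tau):=\big(p_j^{-1}\nabla_{v_j}\log A^i_\tau(v)\big)_j=\E\Big[\sum_rS_{ir}\,\Big|\,\tau\Big].
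\]
Given all other records, the noise coordinates of record $r$ are independent. Each has density proportional to $\cos^2(\pi t)\sech(t+b)$ for some $b$. This density is at most $2e\cos^2(\pi t)$, because $\log\sech$ is $1$-Lipschitz. The corresponding coordinate of $S_{ir}$ is $2\pi\tan(\pi t)+\tanh(t+b)$. It has mean zero, since the density vanishes at $\pm\frac12$, and its variance is at most a universal constant $C$.

Resample record $r$ from its conditional law, and let $\tau'$ be the transcript of a fresh run. Then $\tau'$ has the law of $\tau$ and is independent of $S_{ir}$ given the other records. Hence
\[
\E\ip{V_i(\tau')}{S_{ir}}=0,\qquad \E\ip{V_i(\tau')}{S_{ir}}^2\le C\,\E\|V_i\|^2 .
\]
Given both datasets, the $\chi^2$-divergence of $\tau$ from $\tau'$ is at most $e^{2\rho}-1\le7\rho$. By the Cauchy--Schwarz inequality,
\[
\E\|V_i\|^2=\sum_r\E\ip{V_i(\tau)}{S_{ir}}\le m\sqrt{7C\rho\,\E\|V_i\|^2}.
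\]
The left side is finite, so it is at most $7Cm^2\rho$.

Different clients' datasets are independent, and remain so given $\tau$. For $i\ne i'$ this gives $\E\ip{V_i}{V_{i'}}=\E\ip{\sum_rS_{ir}}{\sum_rS_{i'r}}=0$. Thus $\E\|\sum_iV_i\|^2\le7CNm^2\rho$, and averaging over $(v,H,\ell)$ completes the proof.
\end{proof}

By \eqref{eq:dual}, $\sum_j\Phi_j/p_j^2=\frac{P'}{900}\sum_k\mu_k\sum_j\omega_{kj}\Phi_j/d_j$. So some box $k$ is neglected, in the sense that
\begin{equation}\label{eq:neglect}
\sum_j\omega_{kj}\,\Phi_j/d_j\le1800\,C_1c .
\end{equation}
Fix this $k$. To say which of its labels have been read, we use the density-restoring partition of \cite{gpw}; see also \cite{coretti}. We include a proof of the form we need.

\begin{lemma}\label{lem:partition}
Partition of a Posterior: Let $Y$ have law $\mathsf p$ on a finite product set with uniform law $\mathsf u$, and let $\beta>0$. The support of $\mathsf p$ can be partitioned into cells $\Gamma$, each with a set $W(\Gamma)$ of coordinates, such that:
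\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $Y_{W(\Gamma)}$ is constant on $\Gamma$;
\item for $V$ disjoint from $W(\Gamma)$, the law of $Y_V$ given $\Gamma$ is within total variation $\beta|V|$ of uniform;
\item $\beta\sum_\Gamma\mathsf p(\Gamma)|W(\Gamma)|\le\mathrm{KL}(\mathsf p\|\mathsf u)+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be the part of the support not yet covered. Take a maximal $W$ for which some $y$ has $\mathsf p(Y_W=y\mid\Omega)\ge e^{\beta|W|}\mathsf u(Y_W=y)$. The empty set qualifies, so such a $W$ exists. Form the cell $\Gamma=\Omega\cap\{Y_W=y\}$ and repeat. This gives (a). By maximality, the law of $Y_V$ given $\Gamma$ is pointwise at most $e^{\beta|V|}$ times uniform, which gives (b). Finally,
\[
\beta|W(\Gamma)|\le\log\frac{\mathsf p(\Gamma)}{\mathsf u(\Gamma)}+\log\frac1{\mathsf p(\Omega)} .
\]
Average over the cells. The first term contributes at most $\mathrm{KL}(\mathsf p\|\mathsf u)$, and the second at most $\int_0^1\log(1/t)\,dt=1$.
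\end{proof}

Let $\mathcal V=(\tau,H,(\ell^l)_{l\ne k})$. Apply Lemma~\ref{lem:partition} to the law of $\ell^k$ given $\mathcal V$ under $\PP$, with coordinates indexed by the pairs $(j,n)$ and with $\beta=\gamma q^{-10J}/J$. Let $\Gamma$ be the cell containing $\ell^k$, and let $W=W(\Gamma)$. Then $W$ is a function of $(\tau,H,\ell)$, and \eqref{eq:Q} gives
\begin{equation}\label{eq:W}
\E|W|\le(Q+1)/\beta\le\exp\big(C(J\log(2J)+\log(Nm))\big).
\end{equation}
Call layer $j$ \emph{exposed} if $\iota_j\ne0$ and
\[
(j,\iota_j)\in W\qquad\text{or}\qquad\ip{h_{j,\iota_j}}{\hat\theta_j}>\kappa\sqrt{d_j}\,\|\hat\theta_j\| .
\]

\begin{lemma}\label{lem:exposure}
Bounding the Exposure of a Layer: $\PP(j\text{ is exposed})\le C_2\Phi_j/d_j+\gamma$.
\end{lemma}

\begin{proof}
Drop the index $j$ from $d,L,M,\Pi$ and $h_{j,n}$. Let $\PP_0$ and $\PP_1$ be $\PP$ conditioned on $\iota_j=0$ and on $\iota_j\ne0$. Let $O$ consist of the vectors, labels and pointers of the other layers. Let $Y$ consist of $h_1,\dots,h_M$ and all labels of layer $j$. Define
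\[
\psi(z)=\frac{A_\tau(z,v_{-j})}{\int A_\tau(z',v_{-j})\,\Pi(dz')},\qquad
\varphi(z)=\psi(z)\,\mathbf 1\big\{\psi(z)\le L,\ \ip{z}{\hat\theta_j}\le\kappa\sqrt d\,\|\hat\theta_j\|\big\}.
\]
Both functions are determined by $(\tau,O)$. Equation~\eqref{eq:AB} has two consequences. First, under $\PP_0$, the conditional density of $v_j$ given $(\tau,O,Y)$ is $\psi$, relative to $\Pi$. Second, for every function $\Xi\ge0$,
\[
\E_1\,\Xi(\tau,O,Y,\iota_j)=\E_0\,\frac1M\sum_{n=1}^M\psi(h_n)\,\Xi(\tau,O,Y,n).
\]
Taking $\Xi$ to be the indicator of non-exposure gives
\begin{equation}\label{eq:nonexp}
\PP_1(j\text{ is not exposed})\ge\E_0\frac1M\sum_n\varphi(h_n)-\frac{L\,\E_0|W|}{M}.
\end{equation}

Under $\PP_0$, the vectors $h_n$ are independent of one another and of $O$. So $\sum_nI(h_n;\tau,O)\le Q$ by \eqref{eq:Q}. As $0\le\varphi\le L$, the inequalities of Pinsker and Jensen give
\begin{equation}\label{eq:pinsker}
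\E_0\frac1M\sum_n\varphi(h_n)\ge\E_0\int\varphi\,d\Pi-L\sqrt{Q/M}.
\end{equation}

The law $\Pi$ is a $1$-Lipschitz image of the standard Gaussian law. It therefore inherits the logarithmic Sobolev inequality \cite{gross}:
\[
\int\psi\log\psi\,d\Pi\le\frac12\int\psi\,\|\nabla\log\psi\|^2\,d\Pi .
\]
Since $\PP(\iota_j=0)=\gamma$, the right side has $\PP_0$-expectation at most $\Phi_j/(2\gamma)$. Also $\psi\log\psi\ge-1$, so
\[
\E_0\int_{\psi>L}\psi\,d\Pi\le\frac{\Phi_j/(2\gamma)+1}{\log L}.
\]
By Hoeffding's inequality, the set $\{z:\ip{z}{\hat\theta_j}>\kappa\sqrt d\|\hat\theta_j\|\}$ has $\Pi$-measure at most $e^{-\kappa^2d/2}=L^{-8}$. Combine these two bounds with \eqref{eq:nonexp} and \eqref{eq:pinsker}, using $M\ge L^4$ and $\E_0|W|\le\E|W|/\gamma$. We obtain
\[
\PP_1(j\text{ is exposed})\le\frac{8\Phi_j}{\gamma\kappa^2d}+\frac1{\log L}+\frac1{L^7}+\frac{\sqrt Q}{L}+\frac{\E|W|}{\gamma L^3}.
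\]
By \eqref{eq:W} and Assumption~\ref{asm:wide}, the last four terms sum to at most $\gamma$. Under $\PP_0$ the layer is never exposed.
\end{proof}

Let $\mathcal S$ be the event that $\sum_{j\text{ exposed}}|I_{kj}|\le J$. We keep the same functions $\Gamma$ and $W$, and hence the same event, under the planted law.

\begin{lemma}\label{lem:transfer}
Planting Goes Unnoticed: If $c$ is small enough, then $\PP^k(\mathcal S)\ge1-21\gamma$.
\end{lemma}

\begin{proof}
Choose $c$ with $1800C_1C_2c\le\gamma$. By Lemma~\ref{lem:exposure} and \eqref{eq:neglect}, the sum defining $\mathcal S$ has $\PP$-expectation at most $20\gamma J$. Hence $\PP(\mathcal S)\ge1-20\gamma$.

The likelihood ratio $Z=d\PP^k/d\PP$ depends only on $\iota$ and the selected labels $\ell^k_{j,\iota_j}$, and $0\le Z\le q^{10J}$. The values of a uniform polynomial of degree less than $J$ at any $J$ points are independent and uniform. So if we fix selected labels covering at most $J$ points, and average $Z$ over uniform values of the other selected labels, the result is exactly $1$.

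By \eqref{eq:AB}, $\ell^k$ and $\iota$ are independent given $\mathcal V$ under $\PP$. Condition on $(\mathcal V,\Gamma,\iota)$, which determines whether $\mathcal S$ holds. On $\mathcal S$, the selected labels indexed by $W$ are fixed and cover at most $J$ points. There are at most $J$ other selected labels, and by Lemma~\ref{lem:partition}(b) they are jointly within total variation $\beta J$ of uniform. Thus, on $\mathcal S$,
\[
\E[Z\mid\mathcal V,\Gamma,\iota]\ge1-\beta Jq^{10J}=1-\gamma .
\]
It follows that $\PP^k(\mathcal S)=\E[Z\mathbf 1_{\mathcal S}]\ge(1-\gamma)(1-20\gamma)$.
\end{proof}

\subsection{The Excess Loss}

Let $\mathcal G$ be the event that the following three conditions hold.
\begin{enumerate}[label=(G\arabic*),itemsep=0pt]
\item For every $j$, we have $\|v_j\|^2\ge0.3d_j$, $\|\xi_j\|\le\kappa\sqrt{d_j}$, and $\ip{v_j}{h_{j,n}}\le\kappa d_j$ for all $n\notin\{0,\iota_j\}$.
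\item The tuple $\iota$ triggers no $l\ne k$.
\item $\sum_{j:\iota_j\ne0}|I_{kj}|\ge8J$.
\end{enumerate}
This event involves neither $\ell^k$ nor $\tau$, so it has the same probability under $\PP$ and $\PP^k$. By Hoeffding's inequality and \eqref{eq:xi}, (G1) fails with probability at most
\[
\sum_j\big(e^{-d_j/450}+M_jL_j^{-8}\big)+\frac1{\kappa^2d_{\min}}\le\gamma .
\]
Uniform values at $2J$ given points lie on a polynomial of degree less than $J$ with probability $q^{-J}$. So (G2) fails with probability at most $J2^{10J}q^{-J}\le\gamma$. If (G3) fails, the layers with $\iota_j=0$ cover more than $J$ points, which has probability at most $10\gamma$ by Markov's inequality. Hence $\PP^k(\mathcal G)\ge1-12\gamma$.

\begin{lemma}\label{lem:loss}
Values of the Planted Loss: Under $\PP^k$, on the event $\mathcal G$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $F(\theta)\ge-30\nu\alpha_k$ for every $\theta$;
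\item $F(\hat\theta)\ge0$ if $\mathcal S$ holds;
\item $F_k^*\le-4.5\,\nu\alpha_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (G1), $\tilde v_j\in\mathcal C_{j,\iota_j}$ for every $j$, including those with $\iota_j=0$.

(a) Take $\mathbf n=\iota$ and $z=\tilde v_j$ in \eqref{eq:F}. By (G2), $\Lambda(\iota)\le30\alpha_k$.

(b) Let $n_j=\iota_j$ on the exposed layers and $n_j=0$ elsewhere. This tuple does not trigger $k$, because its labels cover at most $J$ points. It triggers no other box, because it selects a subset of the labels that $\iota$ selects. So $\Lambda(\mathbf n)=0$. A layer with $n_j=\iota_j$ contributes at least $0$ to \eqref{eq:F}, by taking $z=\tilde v_j$. Any other layer has $\iota_j\neq0$ and is not exposed, so
\[
\max_{z\in\mathcal C_{j,0}}\ip{z}{\hat\theta_j}\ge2\kappa\sqrt{d_j}\,\|\hat\theta_j\|\ge\ip{v_j+\xi_j}{\hat\theta_j}.
\]
It also contributes at least $0$.

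(c) Put $\bar\omega_j=|I_{kj}|/(10J)$ if $\iota_j\ne0$, and $\bar\omega_j=0$ otherwise. Then $\bar\omega_j\le\omega_{kj}$, and $\sum_j\bar\omega_j\in[0.8,1]$ by (G3). The update $u_j=\alpha_k\bar\omega_jv_j/(\lambda_j\sqrt{d_j})$ satisfies $\|u_j\|\le R_{kj}$, so $u$ lies in box $k$. Moreover,
\[
s_j\ip{z-\tilde v_j}{u_j}=30\alpha_k\bar\omega_j\,\frac{\ip{z-\tilde v_j}{v_j}}{d_j}.
\]
Fix any tuple $\mathbf n$, a layer with $\iota_j\ne0$, and $z\in\mathcal C_{j,n_j}$. If $n_j=\iota_j$, the last fraction is at most $2\kappa=0.02$. If $n_j\ne\iota_j$, then $\ip{z}{v_j}\le2\kappa d_j$, by the definition of $\mathcal C_{j,0}$ or by (G1). The fraction is then at most $3\kappa-0.3=-0.27$.

Suppose that the layers with $n_j=\iota_j$ have total $\bar\omega$-weight at least $0.2$. Then $\mathbf n$ agrees with the planted polynomial at $2J$ or more points and triggers $k$. The expression in braces in \eqref{eq:F} is then at most $30\alpha_k(0.02-1)$ at $\theta=u$. Otherwise that expression is at most $30\alpha_k(0.02\cdot0.2-0.27\cdot0.6)$. Both bounds are below $-4.5\alpha_k$.
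\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The event $\mathcal G$ is decided before the protocol starts, and every dataset above is admissible. So \eqref{eq:serve} implies $\E^k[F(\hat\theta)-F_k^*\mid\mathcal G]\le\alpha_k$. On the other hand, Lemmas~\ref{lem:transfer} and~\ref{lem:loss} give
\[
\E^k[F(\hat\theta)-F_k^*\mid\mathcal G]\ge\nu\alpha_k\Big(4.5-30\cdot\frac{21\gamma}{1-12\gamma}\Big)>3.8\,\nu\alpha_k>\alpha_k .
\]
This contradiction proves the theorem.
\end{proof}

\section{Conclusion and Future Work}

We determined, up to a universal constant, the privacy budget needed to compete with a menu of layer-wise fine-tuning strategies. One run with fixed layer-wise noise and thresholds attains it. The multiplicative cost that motivates Pretrain-DPFL \cite{jin} can be avoided under global clipping, and it can be unavoidable under per-layer clipping as soon as there are two clients.

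The results have limits. They concern the training loss, and the constants $C_0$ and $1/c$ are large and not optimized. The upper bound needs convexity, as holds for linearized networks, while the lower bound applies to every larger class of losses. The lower bound is for zCDP with a server that sees all messages, so it does not cover secure aggregation or general $(\epsilon,\delta)$-DP protocols. Its instances use heterogeneous clients and losses with exponentially many pieces. It remains open whether the same price holds for identically distributed clients or generalized linear losses, and what replaces it when layers are narrow or Assumption~\ref{asm:tol} fails.

\end{document}
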